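# Spectral Dynamics with Extensive Outputs: Full Training, an Edge Law, and the Speed of Learning Rate Transfer

Claude

*Autonomous unpublished manuscript*

## Abstract

When the number of outputs is comparable to the width, training can move a positive fraction of the singular values of a weight matrix. Lauditi, Pehlevan and Bordelon computed this effect in linear networks after one gradient step. They found that the spectral edge approaches its wide limit at rate $1/\nu$, where $\nu$ is the ratio of width to dimension, and they left full training open. We analyze $\mu$P linear networks of any depth, from Gaussian initialization to the end of training, for every $\nu$ above a constant.

We first prove that the spectrum outside the Marchenko–Pastur support is the union of the outliers of single-output networks, one for each target mode, up to $O(\nu^{-1/2})$ uniformly in time. We then prove one variational formula for the finite-width shift of the edge of the hidden weights, the feature kernels and the NTK. Suppose a fraction of order $y^\beta$ of the target singular values lies within $y$ of the largest. Under gradient flow the shift has order $\nu^{-1/(2-\beta)}$ for $\beta<1$ and $\nu^{-1}\log\nu$ for $\beta=1$, with exact constants. It is $O(1/\nu)$ for $\beta>1$. The loss converges at rate $1/\nu$ for every target. The maximal stable learning rate can therefore converge much more slowly than the loss.

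## 1 Introduction

The maximal update parameterization ($\mu$P) is used to tune a small network and reuse its learning rate in a large one [2]. The stability of gradient descent depends on the top eigenvalue of the Hessian or of the neural tangent kernel (NTK). The accuracy of transfer thus depends on how quickly the top of a trained spectrum converges with width [3, 4].

Lauditi, Pehlevan and Bordelon [1] distinguish two regimes. With finitely many outputs, a few outliers leave a frozen Marchenko–Pastur (MP) bulk, and their dynamical mean field theory follows these outliers in time. With an extensive number of outputs, as in their ImageNet and language experiments, the bulk itself changes. Their theory for this second regime covers one gradient step in a linear network, where the relevant matrices are still independent. For two layers and a Gaussian teacher it predicts an edge correction of order $1/\nu$.

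**How wide is wide enough?** We follow the extensive-output network for all time and determine what sets this rate. The finite network is exactly an infinite-width network whose inner product has been randomly deformed. We show that the entire trajectory, including its endpoint, is analytic in the deformation, with bounds independent of dimension. Near the edge, the linear term acts as a GOE matrix added to the target spectrum.

The contributions are as follows.

- **The spectrum through full training** (Result 1). At any depth, the part of the spectrum that leaves the MP support is a superposition of single-output outliers.
- **An edge law** (Result 2). One formula, with two scalar coefficients, gives the finite-width shift of the edge of hidden weights, feature kernels and the NTK.
- **A phase transition in the speed of transfer** (Result 3). The $1/\nu$ rate of [1] persists at every depth and to the end of training when the target spectrum has a soft edge. Otherwise every exponent in $[1/2,1)$ occurs. Balanced orthogonal classes give $1/2$.

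### 1.1 Related Works

**Deep Linear Networks.** Mode-by-mode solutions go back to Saxe et al. [8] and require aligned or balanced weights (see also [9]). Chizat et al. [7] identified the infinite-width $\mu$P limit with a deterministic linear network on $\ell^2$. They treat one output, fixed input dimension and three layers, and they describe the deeper case. Our one-mode network is their limit object, and our path basis is a version of their expansion. Bordelon and Pehlevan [6] give mean field equations for proportional input dimension and one output.

Convergence of training is known in the lazy regime [10], for a regularized four-layer model [11], and for wide two-layer networks [12]. Recent high-dimensional studies concern two layers [13, 14] or early training [15]. Here convergence is a step towards the spectra.

**Finite Width and Hyperparameter Transfer.** Linearization around the wide limit is used in [16] to compute finite-width fluctuations. Rates for optimal learning rates with fixed data and finitely many outputs are proved in [5]. With extensive outputs, many small fluctuations combine into a deterministic shift of the edge, which is the effect computed here.

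**Random Matrix Theory.** The edge formula for a deformed GOE matrix is classical [17], and we claim no novelty for it. Our contribution is the reduction of a fully trained deep network to that model. The proofs also use Voiculescu's asymptotic freeness [18], a Bartlett-type coupling, the Birman–Schwinger principle and standard Gaussian inequalities [19].

## 2 Results

### 2.1 Setting and the One-Mode Network

Fix $L\ge1$ hidden layers. The matrices $W_0\in\mathbb R^{N\times D}$, $W_1,\dots,W_{L-1}\in\mathbb R^{N\times N}$ and $W_L\in\mathbb R^{C\times N}$ start with independent $\mathcal N(0,1/N)$ entries. For a target $B\in\mathbb R^{C\times D}$ independent of them, put

$$H_0=I,\quad H_{\ell+1}=W_\ell H_\ell,\qquad G_{L+1}=I,\quad G_\ell=W_\ell^\top G_{\ell+1},\qquad E=B-H_{L+1}.$$

We train on the loss $\frac12\|E\|_F^2$:

$$\partial_tW_\ell=G_{\ell+1}EH_\ell^\top. \tag{1}$$

For gradient flow ($\eta=0$), $\partial_t$ is the derivative. For gradient descent it is the forward difference quotient with step $\eta$, and $\int_0^t$ means $\eta\sum_{t'<t}$. Up to a rescaling of time, this is the population model of [1] with $B=\gamma_0B^\star/\sqrt D$. The size of $B$ therefore measures richness.

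The feature kernels and the NTK are

$$Q_\ell=H_\ell^\top H_\ell,\qquad \widetilde Q_\ell=G_\ell^\top G_\ell,\qquad \Theta=\sum_{\ell=0}^L\widetilde Q_{\ell+1}\otimes Q_\ell .$$

In particular $Q_1=W_0^\top W_0$ is the covariance whose edge is computed in [1].

By rotation invariance we take $B$ diagonal, with entries $s_1\ge\dots\ge s_d\ge0$ and $d=\min(C,D)$. Set $s_i=0$ for $i>d$. We fix $\varepsilon>0$ and let

$$N\to\infty,\qquad C+D\le\varepsilon^2N,\qquad s_1\to b>0 .$$

In the notation $\nu=N/D$, $\chi=C/D$ of [1], $\varepsilon^2$ has order $(1+\chi)/\nu$. "With high probability" means with probability tending to one. Positive constants $K,c,\varepsilon_0$ may depend on $L,b,\eta$ and on the other fixed choices in a statement. They never depend on $N,C,D,\varepsilon$ or the remaining singular values of $B$.

**The one-mode network.** Place a root "in" at layer $1$ and a distinct root "out" at layer $L$. Let $\mathcal P_\ell$ be the set of nearest-neighbour paths in $\{1,\dots,L\}$ that start at a root and end at $\ell$. Layer $\ell$ is the space $\ell^2(\mathcal P_\ell)$.

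Set $w_0(0)=e_{\rm in}$ and $w_L(0)=e_{\rm out}^\top$. For $1\le\ell<L$, the entry of $w_\ell(0)$ at $(p,q)\in\mathcal P_{\ell+1}\times\mathcal P_\ell$ is $1$ if one path extends the other by one step, and $0$ otherwise. These operators have norm $2$.

Train this network by (1) with a scalar target $s$. Write $w_\ell,h_\ell,g_\ell,r$ for its weights, features and residual, as functions of $(t,s)$, and put

$$\kappa_t(s,s')=\sum_{\ell=0}^L|g_{\ell+1}(t,s)|^2\,|h_\ell(t,s')|^2 .$$

We call $(\eta,b)$ **stable** if the weights are bounded and $|r(t,s)|\le Ke^{-ct}$, uniformly in $s\in[0,b]$, and if $0<\kappa_\infty<2/\eta$ on $[0,b]^2$.

> **Lemma 1: Stability and Outlier Escape for One Mode.** For every $L$ and $b$, gradient flow is stable, and so is gradient descent with any sufficiently small step. Under gradient flow, $\|w_\ell(t,s)\|$ is nondecreasing in $t$ and $s$, and $\|w_\ell(\infty,s)\|^2\ge s^{2/(L+1)}-4L$.

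### 2.2 The Spectrum Throughout Training

Write $\mathrm{sv}_j$ for the $j$-th largest singular value, defined by min–max in infinite dimension.

> **Result 1: Extensive Outputs at All Times.** Let $(\eta,b)$ be stable, $k_0>2$ and $\varepsilon\le\varepsilon_0$. With high probability the following hold simultaneously for all $t\in[0,\infty]$.
>
> 1. $\|E(t)\|+\|W_\ell(t)-W_\ell(\infty)\|\le Ke^{-ct}$.
> 2. $Q_\ell$ and $\widetilde Q_\ell$ are within $K\varepsilon$, in operator norm, of $\operatorname{diag}_i|h_\ell(t,s_i)|^2$ and $\operatorname{diag}_i|g_\ell(t,s_i)|^2$.
> 3. For $1\le\ell<L$ and every $j$,
> $$\Big|\max\{\mathrm{sv}_j(W_\ell(t)),k_0\}-\max\Big\{\mathrm{sv}_j\Big(\bigoplus_{i\le d}w_\ell(t,s_i)\Big),k_0\Big\}\Big|\le K\varepsilon .$$
> 4. $\sum_j|\mathrm{sv}_j(W_\ell(t))-\mathrm{sv}_j(W_\ell(0))|\le Kd$.
> 5. $d^{-1}\big|\,\|E(t)\|_F^2-\sum_ir(t,s_i)^2\big|\le K\varepsilon^2$.

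**When the bulk moves.** If $d=o(N)$, item 4 shows that the limiting hidden-layer density stays MP however long the network trains. Now suppose $d\asymp N$ and a positive fraction of the modes have outliers above $k_0+K\varepsilon$. Lemma 1 guarantees this for strong enough modes. Item 3 then shows that a positive fraction of the spectrum leaves the MP support, and locates it.

**The limit at fixed $\nu$.** For a Gaussian teacher and $\eta>0$, each finite-time weight is a polynomial in independent rectangular Gaussian matrices. When $\nu$ and $\chi$ converge, the singular value distribution and the norm of such a polynomial converge, by strong asymptotic freeness of GOE and deterministic matrices [20]. Item 1 passes both limits to $t=\infty$. So the fully trained network has a limiting density and edge at every sufficiently large fixed $\nu$.

## 3 The Edge Law

Fix $t\in(0,\infty]$ and one of the following observables.

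| Observable | Edge $\lambda$ | One-mode value $\Lambda(s)$ | Factor $m$ |
|---|---|---|---|
| Feature kernel, $1\le\ell\le L$ | $\lambda_{\max}(Q_\ell(t))$ | $\lvert h_\ell(t,s)\rvert^2$ | 1 |
| Hidden weight, $1\le\ell<L$ | $\lVert W_\ell(t)\rVert$ | $\lVert w_\ell(t,s)\rVert$ | 1 |
| NTK | $\lambda_{\max}(\Theta(t))$ | $\kappa_t(b,s)$ | 2 |

The one-mode network supplies two numbers:

$$a=\Lambda'(b),\qquad \sigma=\tfrac12\big|\nabla_{w_0(0),\,w_L(0)}\Lambda(b)\big| .$$

They measure sensitivity to the target and to the initialization. For the NTK, the coefficients $|g_{\ell+1}(t,b)|^2$ are held fixed in both derivatives.

We call the edge **regular** if $\sigma>0$ and $\Lambda(s)\le\Lambda(b)-c(b-s)$ on $[0,b]$. For a hidden weight we also require that $\Lambda(b)>2$ be a simple singular value. For the NTK we require $\kappa_t(s,s')\le\kappa_t(b,b)-c(2b-s-s')$ on $[0,b]^2$.

> **Lemma 2: Gradient Flow Has Regular Edges.** Under gradient flow, for every $L$, $b$ and $t\in(0,\infty]$, the feature kernels and the NTK have regular edges. So does every hidden weight with $\|w_\ell(t,b)\|>2$.

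> **Result 2: Finite-Width Shift of the Edge.** Let $(\eta,b)$ be stable, let the edge be regular, and let $\varepsilon\le\varepsilon_0$. Define
> $$\delta=\min_{x>0}\Big\{ax+\frac{\sigma^2}{aN}\sum_{i=1}^d\frac1{x+s_1-s_i}\Big\}. \tag{2}$$
> With high probability,
> $$\big|\lambda-\Lambda(b)-m\,\delta\big|\le K\varepsilon\sqrt{\delta+\varepsilon^2}. \tag{3}$$

For gradient flow, Lemmas 1 and 2 verify the stability and regularity hypotheses. When $\delta\gg\varepsilon^2$, (3) gives the shift with its exact leading constant. When $\delta=O(\varepsilon^2)$, it shows that the shift is $O(\varepsilon^2)$. Depth, time and learning rate enter (2) only through $a$ and $\sigma$.

## 4 Consequences for Learning Rate Transfer

Let $N/D\to\nu$ and $C/D\to\chi\in(0,\infty)$, and put $q=\min(1,\chi)/\nu$. Suppose the empirical law of the gaps $s_1-s_i$, $i\le d$, converges to a law $\varrho$ that does not depend on $\nu$.

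> **Result 3: Phase Transition in the Rate.** Assume stability and regularity, and suppose $\varrho([0,y])\sim Ay^\beta$ as $y\downarrow0$, with $A>0$. As $N\to\infty$ and then $\nu\to\infty$, in probability,
> $$\frac{\lambda-\Lambda(b)}m\sim\begin{cases}2\sigma\sqrt{Aq},&\beta=0,\\[1mm] a\,\dfrac{2-\beta}{1-\beta}\Big(\dfrac{\pi\beta(1-\beta)}{\sin\pi\beta}\,\dfrac{A\sigma^2q}{a^2}\Big)^{1/(2-\beta)},&0<\beta<1,\\[2mm] (A\sigma^2/a)\,q\log(1/q),&\beta=1.\end{cases}$$
> If instead $\int y^{-1}\varrho(dy)<\infty$, in particular if $\beta>1$, then $\lambda-\Lambda(b)=O(1/\nu)$.

**The maximal stable learning rate.** At $t=\infty$ the residual vanishes, so the Hessian and $\Theta$ have the same nonzero eigenvalues. The threshold for linear stability of gradient descent at the trained minimum is $\eta_{\max}=2/\lambda_{\max}(\Theta)$. By (3),

$$\frac{\eta_{\max}}{\eta_{\max}^\infty}=1-\frac{2\delta}{\kappa_\infty(b,b)}+O\big(\varepsilon\sqrt{\delta+\varepsilon^2}\big),\qquad \eta_{\max}^\infty=\frac2{\kappa_\infty(b,b)} .$$

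**Soft edges.** A Gaussian teacher has $\beta=3/2$, so the order $1/\nu$ found in [1] persists through full training at every depth. A power-law target $s_i=b\,i^{-z}$ with $z>0$ also gives $O(1/\nu)$.

**Balanced classes.** One-hot labels on orthonormal inputs give $B=bI$, so $\beta=0$. The threshold is then too small by order $\sqrt{C/N}$, although the loss per output is accurate to $O(C/N)$.

For $L=1$ the constants are elementary. The one-mode flow conserves $|w_0|^2-|w_1|^2$ and $|w_0|^2|w_1|^2-(w_1w_0)^2$. Let $x,y$ be the initial squared norms and $f_0$ the initial output. The final value $\Lambda=|w_0|^2$ solves $\Lambda(\Lambda-x+y)=xy-f_0^2+b^2$. Differentiating at $(x,y,f_0)=(1,1,0)$ gives $\sigma^2=(1+\Lambda^{-2})/2$, with $\Lambda=\sqrt{1+b^2}$. Hence

$$\lambda_{\max}(\Theta(\infty))=2\sqrt{1+b^2}+\sqrt{\frac{8(2+b^2)}{1+b^2}}\;\nu^{-1/2}+O(\nu^{-3/4}).$$

## 5 Discussion

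In wide linear networks the two regimes of [1] have a common description. Each sufficiently strong target mode produces its own outliers, and extensively many such modes restructure the spectrum. The modes interact at finite width. At the edge, the size of this interaction depends on how many modes lie close to the strongest one.

This limits the explanation of transfer discussed in [1, 4], in which leading directions stabilize before the loss does. For $\beta\le1$, the leading eigenvalue converges in width more slowly than the loss.

**Limitations.** The results concern linear networks with whitened population data. The width must exceed $C+D$ by a constant factor that depends on depth and richness, and we have not made that factor explicit. Full training at small $\nu$, including vocabularies larger than the width, remains open. For soft edges we prove the bound $O(1/\nu)$ but do not compute its coefficient. For gradient descent, regularity remains a hypothesis on the one-mode recursion, and so does stability when the step is large.

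## References

[1] C. Lauditi, C. Pehlevan, B. Bordelon. Spectral dynamics in deep networks: feature learning, outlier escape, and learning rate transfer. arXiv:2605.07870.

[2] G. Yang et al. Tensor Programs V: tuning large neural networks via zero-shot hyperparameter transfer. arXiv:2203.03466.

[3] L. Noci, A. Meterez, T. Hofmann, A. Orvieto. Super consistency of neural network landscapes and learning rate transfer. NeurIPS 2024.

[4] N. Ghosh, D. Wu, A. Bietti. Understanding the mechanisms of fast hyperparameter transfer. Preprint, 2025.

[5] G. Wen, A. Bietti, N. Ghosh, T. Misiakiewicz, D. Wu. On fast hyperparameter transfer across width and training horizon. arXiv:2612.01449.

[6] B. Bordelon, C. Pehlevan. Deep linear network training dynamics from random initialization. ICML 2025.

[7] L. Chizat, M. Colombo, X. Fernández-Real, A. Figalli. Infinite-width limit of deep linear neural networks. Comm. Pure Appl. Math. 77, 2024.

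[8] A. Saxe, J. McClelland, S. Ganguli. Exact solutions to the nonlinear dynamics of learning in deep linear neural networks. arXiv:1312.6120.

[9] C. Dominé et al. From lazy to rich: exact learning dynamics in deep linear networks. arXiv:2409.14623.

[10] S. Du, W. Hu. Width provably matters in optimization for deep linear neural networks. ICML 2019.

[11] M. Luo, W. Xu, X. Gao, M. Fazel, S. Du. Global convergence of four-layer matrix factorization under random initialization. arXiv:2511.09925.

[12] S. Zhang, G. Peyré. Global exponential convergence of two-layer linear network training. arXiv:2610.09356.

[13] S. Martin, F. Bach, G. Biroli. Silent alignment in two-layer linear networks: a high-dimensional perspective. arXiv:2610.29864.

[14] D. Yarotsky, E. Golikov, Y. Gusev. Gradient flow through diagram expansions. arXiv:2602.04548.

[15] S. Bhandarkar, B. Hanin. Investigating the early signatures of feature learning in deep linear networks. arXiv:2610.37834.

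[16] B. Bordelon, C. Pehlevan. Dynamics of finite width kernel and prediction fluctuations in mean field neural networks. NeurIPS 2023.

[17] L. Pastur. On the spectrum of random matrices. Theor. Math. Phys. 10, 1972. P. Biane. On the free convolution with a semi-circular distribution. Indiana Univ. Math. J. 46, 1997.

[18] D. Voiculescu. Limit laws for random matrices and free products. Invent. Math. 104, 1991. For real matrices, see G. Anderson, A. Guionnet, O. Zeitouni, *An Introduction to Random Matrices*, §5.4.

[19] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[20] Z. Fan, Y. Sun, Z. Wang. Principal components in linear mixed models with general bulk. Ann. Statist. 49, 2021.

[21] S. Arora, N. Cohen, E. Hazan. On the optimization of deep networks: implicit acceleration by overparameterization. ICML 2018.

## Appendix A. Warm-Up: A Diagonal Matrix Plus a Centered Wishart Matrix

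Let $Z$ have $N$ or $2N$ rows, $n$ columns and independent $\mathcal N(0,1/N)$ entries. Let $P$ be deterministic. The Hanson–Wright inequality and a $1/4$-net [19] give, for $y\ge n$,

$$\mathbb P\Big(\big\|Z^\top PZ-\tfrac{\operatorname{tr}P}N I\big\|>K\|P\|\big(\sqrt{y/N}+y/N\big)\Big)\le2e^{-y}. \tag{4}$$

**Lemma A.** Let $P$ be symmetric with $\|P\|\le K$ and $\operatorname{tr}P^2/N\to\sigma^2>0$. Let $n\le\varepsilon^2N$ with $\varepsilon$ small, and let $a$ range over a compact subset of $(0,\infty)$. Let $\Delta\ge0$ be diagonal with $\Delta_1=0$. With high probability,

$$\lambda_{\max}\Big(Z^\top PZ-\tfrac{\operatorname{tr}P}NI-a\Delta\Big)=\min_{x>0}\Big\{ax+\frac{\sigma^2}{aN}\sum_{i\le n}\frac1{x+\Delta_i}\Big\}+O(\varepsilon^2).$$

*Proof.* **Coupling to the GOE.** Let $z_j$ be column $j$ of $Z$, let $Z_{<j}$ be the preceding columns, and put $\Sigma_j=Z_{<j}^\top P^2Z_{<j}$. This matrix is almost surely invertible, since $\operatorname{rank}P\ge cN>n$.

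Given $Z_{<j}$, the vector $\zeta_j=\Sigma_j^{-1/2}Z_{<j}^\top Pz_j$ has law $\mathcal N(0,I/N)$. Use the $\zeta_j$ as the columns of a strict upper triangle, symmetrize, and add an independent $\mathcal N(0,2/N)$ diagonal. This gives a GOE matrix $\Omega$.

By (4) applied to $P^2$, with high probability $\|\Sigma_j^{1/2}-\sigma I\|\le K\varepsilon$ for all $j$. Let $T$ be the strictly upper triangular matrix whose column $j$ is $(\Sigma_j^{1/2}-\sigma I)\zeta_j$ if this bound holds for $j$, and zero otherwise. For unit vectors $u,v$, the sum $u^\top Tv$ has conditionally centered Gaussian increments of total variance at most $K\varepsilon^2/N$. A net gives $\|T\|\le K\varepsilon^2$ with high probability.

The diagonal entries of $\Omega$ and of $Z^\top PZ-\frac{\operatorname{tr}P}NI$ are uniformly $o(1)$. Therefore

$$\big\|Z^\top PZ-\tfrac{\operatorname{tr}P}NI-\sigma\Omega\big\|\le K\varepsilon^2 .$$

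**Upper bound.** By Gaussian concentration, $\lambda_{\max}(\sigma\Omega-a\Delta)$ is within $o(1)$ of its mean $\bar\lambda$. Let $\zeta\sim\mathcal N(0,I/N)$. For every $x>0$, the Sudakov–Fernique inequality and completion of the square give

$$\bar\lambda\le\mathbb E\max_{|v|=1}\big(2\sigma\langle\zeta,v\rangle-a\langle v,\Delta v\rangle\big)\le ax+\frac{\sigma^2}{aN}\sum_i\frac1{x+\Delta_i}.$$

**Lower bound.** Put $z=\bar\lambda+\varepsilon^2$, $\mathcal R=(z+a\Delta-\sigma\Omega)^{-1}$ and $\mu=\operatorname{tr}\mathcal R/N$. With high probability $0<\mathcal R\le2\varepsilon^{-2}$. By interlacing, the resolvents of the minors obey the same bound, and their traces differ from $\operatorname{tr}\mathcal R$ by at most $2\varepsilon^{-2}$. The Schur complement formula and Hanson–Wright give, uniformly in $i$,

$$1/\mathcal R_{ii}=z+a\Delta_i-\sigma^2\mu+o(1).$$

Taking $i=1$ shows that $ax:=z-\sigma^2\mu\ge\varepsilon^2/3$. Summing $\mathcal R_{ii}$ then gives

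$$z=ax+\frac{\sigma^2}{aN}\sum_i\frac1{x+\Delta_i}+o(1),$$

so $z$ is at least the stated minimum, up to $o(1)$. ∎

## Appendix B. The One-Mode Network: Proof of Lemma 1

**The ascent flow.** Let $f$ be the output, and consider $dw_\ell/d\tau=g_{\ell+1}h_\ell^\top$. This is a polynomial differential equation on Hilbert–Schmidt perturbations of the initial weights. Picard iteration shows that all matrix entries are nonnegative and nondecreasing. Initially $|h_\ell|=|g_\ell|=1$ and $f=0$. Hence

$$f'(\tau)=\sum_\ell|g_{\ell+1}|^2|h_\ell|^2\ge L+1 .$$

The derivative $f'$ is also the squared speed. If $f$ stayed bounded on a finite maximal interval, the trajectory would have finite length and could be continued. So $f$ maps the maximal interval onto $[0,\infty)$.

**Gradient flow.** Training with target $s$ follows this curve with the clock

$$\partial_t\tau=s-f(\tau),\qquad\tau(0,s)=0. \tag{5}$$

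Thus $\tau\uparrow f^{-1}(s)$, $0\le r\le se^{-(L+1)t}$ and $\kappa_\infty\ge L+1$. This proves stability. The clock is nondecreasing in $t$ and $s$, so the norms are too.

The operators $w_\ell^\top w_\ell-w_{\ell-1}w_{\ell-1}^\top$ are conserved [21] and have norm at most $4$. Adjacent squared norms therefore differ by at most $4$. Since $\prod_\ell\|w_\ell(\infty,s)\|\ge s$, the lower bound follows.

**Small steps.** A gradient step is an Euler step of length $\eta r$ for the ascent flow. While $r\in[0,b]$ the entries do not decrease, and the Euler error is $O(\eta)$ up to ascent time $f^{-1}(b+2)$. For small $\eta$, the iterates thus stay before time $f^{-1}(b+1)$ as long as their output is at most $b$.

Each step multiplies $r$ by

$$1-\eta\sum_\ell\langle g_{\ell+1}(t+\eta),g_{\ell+1}(t)\rangle|h_\ell(t)|^2\in[1-K\eta,\;1-(L+1)\eta].$$

By induction $r$ stays nonnegative and decays geometrically, and $L+1\le\kappa_\infty\le K<2/\eta$. ∎

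## Appendix C. Finite Width as a Deformed Inner Product

### C.1 The path basis

Let $M_\ell$ be the symmetric dilation of $W_\ell(0)$, acting on layers $\ell$ and $\ell+1$. Split a walk $x$ in $\{1,\dots,L\}$ into *runs*, the maximal segments that use a single edge.

To a run of length $j$ on the edge $\{\ell,\ell+1\}$, assign the appropriate block of $\mathsf U_j(M_\ell)$. Here the $\mathsf U_j$ are the Chebyshev polynomials defined by $\sum_jz^j\mathsf U_j(M)=(1-zM+z^2)^{-1}$. Let $U_x$ be the ordered product of these blocks. Then $U_x^\top=U_{\bar x}$, where $\bar x$ is the reversed walk.

For a rooted path $p$, put $\Phi_p=U_pW_0(0)$ or $\Phi_p=U_pW_L(0)^\top$, according to its root. It has $n_p=D$ or $n_p=C$ columns. For an array of matrices $\mathsf h=(\mathsf h_p)$, write $\Phi\mathsf h=\sum_p\Phi_p\mathsf h_p$. The Chebyshev recursion gives the exact identities

$$W_\ell(0)\Phi=\Phi\,w_\ell(0),\qquad W_\ell(0)^\top\Phi=\Phi\,w_\ell(0)^\top\qquad(1\le\ell<L). \tag{6}$$

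For paths ending in the same layer, define $\mathbb G_{pq}=\Phi_p^\top\Phi_q$, and put $\Xi=\mathbb G-I$.

**Weights.** Choose $\rho>1$ with $\rho+\rho^{-1}<k_0$. In Result 2 take any $k_0>2$, with $k_0<\Lambda(b)$ for a hidden weight. Put

$$R=2\sum_{j\ge1}(j+1)\rho^{-j/2},\qquad\omega(p)=\rho^{|p|}R^{\#\text{runs}},\qquad u(p)=\prod_{\text{runs}}(j+1)\rho^{j/2},$$

where $j$ is the length of the run. The hidden matrices satisfy $\|W_\ell(0)\|\to2$. With high probability their norms are therefore at most $\rho^{1/2}+\rho^{-1/2}$, and then $\|U_p\|\le u(p)$. A path is determined by its root and its run lengths, so

$$\sum_pu(p)/\omega(p)\le4. \tag{7}$$

The sum stays finite if its terms are multiplied by any power of $|p|$.

We use the following norms, with operator norms on the blocks:

$$\|\mathsf h\|=\sum_p\omega(p)\|\mathsf h_p\|,\qquad\|\Gamma\|=\sum_{p,q}\omega(p)\omega(q)\|\Gamma_{pq}\|,\qquad\|\Xi\|=\sum_{p,q}\frac{\|\Xi_{pq}\|}{\omega(p)\omega(q)} .$$

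The last norm is also used for $\mathbb G$. The products $\Gamma\mathbb G\mathsf h$, $\mathsf g^\top\mathbb G\mathsf h$ and $\mathsf gE\mathsf h^\top$ are bounded by the products of the norms.

The dilation $\bar M_\ell$ of $w_\ell(0)$ is the adjacency operator of a disjoint union of half-lines $p_0,p_1,\dots$, on which $\omega(p_j)=R\rho^j\omega(p_0)$ for $j\ge1$. Hence

$$\|\bar M_\ell^{\,j}\|\le R(\rho+\rho^{-1})^j\quad\text{on $\ell^1$ with weight $\omega$ or $1/\omega$}. \tag{8}$$

**Lemma C.1.** With high probability, $\|\Xi\|\le K\varepsilon$ and $\max_{i\le d}\|\Xi[i,i]\|=o(1)$. Here $\Xi[i,j]$ is the scalar array formed by the $(i,j)$ entries of the blocks.

*Proof.* Condition on hidden matrices that satisfy the norm bound. Apply (4) with $Z=[W_0(0),W_L(0)^\top]$ and $P=U_p^\top U_q$. The deviation of $\mathbb G_{pq}$ from its conditional mean has $L^y$ norm at most $K\varepsilon u(p)u(q)$ for $y=\varepsilon^2N$. Minkowski's inequality, (7) and Markov's inequality bound the weighted sum by $K\varepsilon$, outside probability $e^{-y}$.

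The conditional mean is zero for different roots and $N^{-1}\operatorname{tr}(U_p^\top U_q)I$ for equal roots. By [18], the normalized trace of a word in the hidden matrices converges to the number of noncrossing pairings of each letter with its transpose. The same number is the root diagonal entry of that word in the $w_\ell(0)$. In the one-mode network $U_pe_{\rm root}=e_p$, so $N^{-1}\operatorname{tr}(U_p^\top U_q)\to\mathbf 1_{p=q}$. Dominated convergence with (7) proves the first claim.

For the second, repeat the argument on the two columns with index $i$, using $y=\sqrt N$, and take a union bound over $i$. ∎

### C.2 The lifted dynamics

Write $W_0=\Phi\mathsf h_1$, $W_L^\top=\Phi\mathsf g_L$ and $W_\ell=W_\ell(0)+\Phi\Gamma_\ell\Phi^\top$. By (6), $H_\ell=\Phi\mathsf h_\ell$ and $G_\ell=\Phi\mathsf g_\ell$, where

$$\mathsf h_{\ell+1}=(w_\ell(0)+\Gamma_\ell\mathbb G)\mathsf h_\ell,\qquad\mathsf g_\ell=(w_\ell(0)^\top+\Gamma_\ell^\top\mathbb G)\mathsf g_{\ell+1}.$$

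Consider the system

$$\begin{aligned}&\partial_t\mathsf h_1=\mathsf g_1E,\qquad\partial_t\Gamma_\ell=\mathsf g_{\ell+1}E\mathsf h_\ell^\top,\qquad\partial_t\mathsf g_L=\mathsf h_LE^\top,\\ &\partial_tE=-\mathcal KE:=-\sum_{\ell=0}^L\big(\mathsf g_{\ell+1}(t+\eta)^\top\mathbb G\,\mathsf g_{\ell+1}\big)\,E\,\big(\mathsf h_\ell^\top\mathbb G\,\mathsf h_\ell\big).\end{aligned} \tag{9}$$

The brackets containing $\mathsf h_0$ or $\mathsf g_{L+1}$ are identities. Initially $\mathsf h_1$ and $\mathsf g_L$ are identity blocks at their roots, $\Gamma_\ell=0$, and $E=B-\mathsf g_L^\top\mathbb G\mathsf h_L$.

The last equation of (9) is the product rule for $W_L\cdots W_0$, or its telescoping version when $\eta>0$. By uniqueness, (9) with the true $\mathbb G$ reproduces the trained network exactly. The system also makes sense for any complex target and any complex array with $\Xi_{qp}=\Xi_{pq}^\top$.

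**The diagonal solution.** Let $\Xi=0$ and let $B$ be diagonal with entries in $[0,b]$. Then every block is rectangular diagonal, and its $i$-th entries form the one-mode solution with target $s_i$. Modes with $s_i=0$ do not move. We mark this solution with bars and write $\mathsf x=(\mathsf h_1,\Gamma_1,\dots,\Gamma_{L-1},\mathsf g_L)$.

We need this solution to be bounded in the weighted norms. The one-mode features satisfy

$$h_{\ell+1}(t)=w_\ell(0)h_\ell(t)+\int_0^tr(t')\langle h_\ell(t'),h_\ell(t)\rangle\,g_{\ell+1}(t')\,dt',$$

together with the mirror equation for $g_\ell$. By stability, the scalar kernels are at most $Ke^{-ct'}$.

Treat the kernels as given and substitute layer by layer. This gives a linear Volterra system. By (8), its Picard iteration converges in the norm $\sum_p\omega(p)\sup_s|h_p|$, and Gronwall's inequality bounds the solution uniformly in $t$. Uniqueness identifies it with the $\ell^2$ solution. Thus $\bar{\mathsf x}$ is bounded and converges exponentially, uniformly in $C$, $D$ and $B$.

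**Lemma C.2 (all-time analyticity).** Let $(\eta,b)$ be stable and let $B$ be diagonal with entries in $[0,b]$. Run (9) with complex data $(\Xi,B')$, and put $\xi=\|\Xi\|+\|B'-B\|$. There is a constant $\xi_0>0$ such that, for $\xi<\xi_0$,

$$\sup_t\big(\|\mathsf x(t)-\bar{\mathsf x}(t)\|+e^{ct}\|E(t)-\bar E(t)\|\big)\le K\xi .$$

For every $t\in[0,\infty]$, the solution is holomorphic on this ball.

*Proof.* **Decay in operator norm.** The limit $\bar{\mathcal K}_\infty$ multiplies entry $(i,j)$ by $\kappa_\infty(s_i,s_j)$. The function $\kappa_\infty$ belongs to the projective tensor product of $C[0,b]$ with itself. This is a commutative Banach algebra whose characters are evaluations at points of $[0,b]^2$.

Stability therefore gives spectral radius less than one for $1-\eta\kappa_\infty$, or for $e^{-\kappa_\infty}$ when $\eta=0$. An elementary tensor acts by left and right multiplication by diagonal matrices, so the algebra norm bounds the action in matrix operator norm. By Gelfand's formula, the evolution generated by $-\bar{\mathcal K}_\infty$ has norm at most $Ke^{-2ct}$, independently of dimension. Decrease $c$ so that $\|\bar E\|$ and $\|\bar{\mathcal K}-\bar{\mathcal K}_\infty\|$ obey the same bound.

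**Bootstrap.** Put $e=E-\bar E$ and

$$\mu(t)=\sup_{t'\le t}\big(\|\mathsf x(t')-\bar{\mathsf x}(t')\|+e^{ct'}\|e(t')\|\big).$$

All maps in (9) are bounded polynomials. While $\mu\le1$, we therefore have $\|\mathcal K-\bar{\mathcal K}\|\le K(\mu+\xi)$ and

$$\|\mathsf x(t)-\bar{\mathsf x}(t)\|\le K\int_0^te^{-ct'}(\mu+\xi)\,dt' .$$

Apply Duhamel's formula to

$$\partial_te=-\bar{\mathcal K}_\infty e-(\mathcal K-\bar{\mathcal K}_\infty)e-(\mathcal K-\bar{\mathcal K})\bar E,\qquad\|e(0)\|\le K\xi .$$

With $\mu_-=\sup_{t'<t}\mu(t')$, the two estimates give

$$\mu(t)\le K\xi+K(\mu_-+\xi)\mu_-+K\int_0^te^{-ct'}\mu(t')\,dt' .$$

As long as $K(\mu_-+\xi)\le\frac12$, the middle term can be absorbed. Gronwall's inequality then gives $\mu(t)\le K'\xi$, with $K'$ independent of $t$. For small $\xi_0$, continuity (or induction on the step) shows that the condition never fails.

Finite-time solutions are holomorphic in the data. They converge uniformly as $t\to\infty$ because $\|E\|\le Ke^{-ct}$, so the limit is holomorphic too. ∎

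By Lemma C.2, replacing $B$ with $(b/s_1)B$ changes the quantities in Results 1 and 2 by $o(1)$ in their stated normalizations. We assume $s_1=b$ from now on.

### C.3 Linear response

Let $X$ be $E$, one of the kernels $Q_\ell,\widetilde Q_\ell$, or a fixed linear combination of kernels on one side of the network. Cauchy's estimates give

$$X=\bar X+Y+O(\|\Xi\|^2),\qquad\|Y\|\le K\|\Xi\|, \tag{10}$$

where $Y$ is linear in $\Xi$.

The linearization of (9) at the diagonal solution only transposes perturbations and multiplies them by diagonal matrices. For $i,j\le d$, the entries $(i,j)$ and $(j,i)$ therefore satisfy a closed system. It is the system obtained from $C=D=2$ and the target $\operatorname{diag}(s_i,s_j)$. Hence

$$Y_{ij}=\sum_{p,q}J_{pq}(s_i,s_j)\,\Xi_{pq}[i,j],\qquad|J_{pq}|\le\frac K{\omega(p)\omega(q)} . \tag{11}$$

The case $i=j$ is the same system with the two entries equal, and it gives the one-mode response. By Lemma C.2 with $C=D=2$, the $J_{pq}$ are holomorphic in a common neighbourhood of $(b,b)$, with the same bound.

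## Appendix D. Hidden-Layer Outliers and the Proof of Result 1

Fix a hidden layer and write $M=M_\ell$ and $\bar M=\bar M_\ell$. The latter now acts on square-summable arrays with fibres $\mathbb R^{n_p}$. Let $\lambda_j$ denote the $j$-th largest eigenvalue, defined by min–max.

**Lemma D.** On the event of Lemma C.1, let $S$ be a symmetric array with $\sum_{p,q}\omega(p)\omega(q)\|S_{pq}\|\le K$. Then for all $j$,

$$\big|\max\{\lambda_j(M+\Phi S\Phi^\top),k_0\}-\max\{\lambda_j(\bar M+S),k_0\}\big|\le K'\varepsilon .$$

*Proof.* Regard $\omega$ as a diagonal operator. Both $S'=\omega S\omega$ and $\Phi\omega^{-1}$ are bounded on $\ell^2$, the latter by (7). For $k\ge k_0$, put

$$T=(k-M)^{-1/2}\Phi\omega^{-1},\qquad\bar T=(k-\bar M)^{-1/2}\omega^{-1}.$$

By (6),

$$T^\top T-\bar T^\top\bar T=\omega^{-1}\Xi\,(k-\bar M)^{-1}\omega^{-1}.$$

Summing the norms of its blocks and using (8) bounds this operator by $\zeta=K\varepsilon$, uniformly in $k$.

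Suppose $\lambda_j(M+\Phi S\Phi^\top)>k$. Then $\langle T^\top x,S'T^\top x\rangle>|x|^2$ for nonzero $x$ in some $j$-dimensional space. Since $T^\top T\le\bar T^\top\bar T+\zeta$, there is a linear contraction $x\mapsto(y,y')$ with $T^\top x=\bar T^\top y+\sqrt\zeta\,y'$.

Put $v=(k-\bar M)^{-1/2}y$. Expanding and bounding the cross term gives

$$|y|^2+|y'|^2<\langle v,Sv\rangle+2\zeta\|S'\|^2|v|^2+\big(\tfrac12+\zeta\|S'\|\big)|y'|^2 .$$

For small $\varepsilon$ this implies $\langle v,(\bar M+S)v\rangle>(k-K'\varepsilon)|v|^2$. In particular $x\mapsto v$ is injective, so $\lambda_j(\bar M+S)\ge k-K'\varepsilon$. Exchanging the two operators gives the reverse bound. ∎

*Proof of Result 1.* Items 1 and 2 follow from Lemmas C.1 and C.2.

For item 3, replacing $\Gamma_\ell$ by $\bar\Gamma_\ell$ changes $W_\ell$ by $O(\varepsilon)$, because $\|\Phi_p\|\le K\omega(p)$. Apply Lemma D to the dilation $\bar S$ of $\bar\Gamma_\ell$. The operator $\bar M+\bar S$ is the direct sum of the dilations of the $w_\ell(t,s_i)$ and of operators of norm $2$.

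For item 4, $\partial_tW_\ell$ has rank at most $d$ and norm at most $Ke^{-ct}$. The total update has nuclear norm at most $Kd$, and Mirsky's inequality applies.

For item 5, write

$$\|E\|_F^2-\|\bar E\|_F^2=2\sum_ir(t,s_i)(E-\bar E)_{ii}+\|E-\bar E\|_F^2 .$$

The last term is at most $Kd\varepsilon^2$. By (10), (11) and Lemma C.1, each diagonal entry of $E-\bar E$ is $O(\varepsilon^2)+o(1)$, uniformly in $t$. ∎

## Appendix E. Proof of the Edge Law

Choose a small constant $\theta_0$ and put $\theta=\theta_0\varepsilon/\sqrt{\delta+\varepsilon^2}$. Since $\delta\le2\sigma\varepsilon$, we have $c\sqrt\varepsilon\le\theta\le\theta_0$. The *window* is the set of modes with $\Delta_i:=b-s_i\le\theta$. Let $\Delta$ be the corresponding diagonal matrix, so that $\Delta^2\le\theta\Delta$.

We use one elementary bound repeatedly. Suppose a symmetric $2\times2$ block matrix has off-diagonal blocks of norm $O(\varepsilon)$. Suppose also that the top eigenvalue of its second diagonal block is at least $c\theta$ below that of its first, $X$. Then its top eigenvalue is

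$$\lambda_{\max}(X)+O(\varepsilon^2/\theta). \tag{12}$$

### E.1 Feature kernels

**Restriction to the window.** By Result 1, regularity and $\theta\gg\varepsilon$, (12) applies with $X$ the window block of $Q_\ell$.

**Freezing the response.** Write $J_{pq}=J_{pq}(b,b)$, which is symmetric in $(p,q)$. Let $Y^\circ$ be the window block of $\sum J_{pq}\Xi_{pq}$. Expanding (11) in its power series at $(b,b)$ gives

$$Y=Y^\circ+\Delta Y_1+Y_1^\top\Delta,\qquad\|Y_1\|\le K\varepsilon .$$

We have $\pm(\Delta Y_1+Y_1^\top\Delta)\le\Delta^2+K\varepsilon^2$ and $\Lambda(s_i)=\Lambda(b)-a\Delta_i+O(\Delta_i^2)$. Therefore

$$\pm\big(X-\Lambda(b)+a\Delta-Y^\circ\big)\le K\theta\Delta+K\varepsilon^2. \tag{13}$$

**Identifying the noise.** For $i$ in the window, stack the $i$-th columns of $W_0(0)$ and $W_L(0)^\top$ into a vector of $\mathbb R^{2N}$. Let $Z$ have these vectors as columns. Let $U_p$ act on the half of $\mathbb R^{2N}$ that belongs to its root. Then

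$$Y^\circ=Z^\top PZ-\sum_pJ_{pp}\,I,\qquad P=\sum_{p,q}J_{pq}U_p^\top U_q .$$

The matrix $P$ is independent of $Z$, and $\|P\|\le K$ by (7) and (11). Let $\bar P$ be the same series in the one-mode operators. As in Lemma C.1,

$$\frac{\operatorname{tr}P}N\to\sum_pJ_{pp},\qquad\frac{\operatorname{tr}P^2}N\to|\bar P(e_{\rm in},e_{\rm out})|^2 .$$

The construction of Appendix C also applies to a one-mode network with perturbed initial weights. For such a perturbation, (11) gives

$$\mathrm d\Lambda(b)=\sum_{p,q}J_{pq}\,\mathrm d\mathbb G_{pq}. \tag{14}$$

The gradient with respect to the two root vectors is thus $2\bar P(e_{\rm in},e_{\rm out})$. Hence $\operatorname{tr}P^2/N\to\sigma^2$.

**Conclusion.** Condition on the hidden matrices and apply Lemma A to the two bounds in (13), with slopes $a\pm K\theta$. Changing the slope back to $a$ changes the minimum by at most $K\theta\delta$. Restoring the modes outside the window changes it by at most $K\varepsilon^2/\theta$. Together with (12),

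$$|\lambda-\Lambda(b)-\delta|\le K(\theta\delta+\varepsilon^2/\theta)\le K\varepsilon\sqrt{\delta+\varepsilon^2}.$$

### E.2 The NTK

By Result 1, $\Theta=\operatorname{diag}\kappa_t(s_i,s_j)+O(\varepsilon)$. By regularity and (12), we may restrict both indices to the window. Put $\alpha_\ell=|g_{\ell+1}(t,b)|^2$ and $\beta_\ell=|h_\ell(t,b)|^2$. On the window, define

$$X=\sum_\ell\alpha_\ell Q_\ell,\qquad\widetilde X=\sum_\ell\beta_\ell\widetilde Q_{\ell+1}.$$

Then

$$\Theta=\widetilde X\otimes I+I\otimes X-\kappa_t(b,b)+\sum_\ell(\widetilde Q_{\ell+1}-\alpha_\ell)\otimes(Q_\ell-\beta_\ell).$$

The square of each factor in the last sum is at most $K(\theta\Delta+\varepsilon^2)$. For symmetric matrices, $\pm2F\otimes F'\le F^2\otimes I+I\otimes F'^2$. So, up to $K\varepsilon^2$, $\Theta$ lies between the two matrices

$$(\widetilde X\pm K\theta\Delta)\otimes I+I\otimes(X\pm K\theta\Delta)-\kappa_t(b,b).$$

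The top eigenvalue of a Kronecker sum is the sum of the top eigenvalues. Both $X$ and $\widetilde X$ satisfy (13). They have the same $a$ and $\sigma$, because reflecting the layers is a symmetry of the one-mode network. The argument of E.1 gives (3) with $m=2$.

### E.3 Hidden weights

**Approximate eigenvectors.** Let $S(s)$ be the dilation of the one-mode update. Since $\Lambda(b)>2$ is simple and isolated, the top eigenvalue $\Lambda(s)$ of $\bar M+S(s)$ and its normalized eigenvector $v(s)$ extend holomorphically near $b$. The identity

$$v=(\Lambda-\bar M)^{-1}Sv$$

and (8) show that $v$ is also holomorphic in the $\omega$-weighted norm.

Form the array $\mathsf v_p=\operatorname{diag}_i v_p(s_i)$, with one column for each window mode. Its norm is bounded, by Taylor expansion at $b$. Let $V=\Phi\mathsf v$, and let $\mathcal M=M+\Phi\mathsf S\Phi^\top$ be the dilation of $W_\ell(t)$. By (6) and Lemmas C.1 and C.2,

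$$V^\top V=I+O(\varepsilon),\qquad\mathcal MV=V\operatorname{diag}\Lambda(s_i)+O(\varepsilon).$$

**The complement.** Apply Lemma D to $\bar S-\mathsf v\mathsf v^\top$. In the limit operator, the subtraction lowers the top eigenvalue of each window mode by one. The second eigenvalues of these modes are at most $\Lambda(b)-c$. All other modes are at most $\Lambda(b)-c\theta$.

So the compression of $\mathcal M$ to the orthogonal complement of the columns of $V$ is at most $\Lambda(b)-c\theta+K\varepsilon$. Thus (12) applies to

$$X=(V^\top V)^{-1/2}V^\top\mathcal MV(V^\top V)^{-1/2}.$$

**The window block.** We have $V^\top V=\mathsf v^\top\mathbb G\mathsf v$, and $V^\top\mathcal MV$ is the symmetric part of $\mathsf v^\top\mathbb G(\bar M+\mathsf S\mathbb G)\mathsf v$. Hence $X$ is a bounded holomorphic function of $\Xi$, and (10) and (11) hold for it with the same proof.

For one mode, $X$ is a Rayleigh quotient at a vector that is an eigenvector when the perturbation vanishes. Its first variation therefore equals that of the eigenvalue, so (14) holds. The argument of E.1 completes the proof of Result 2. ∎

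### E.4 Proof of Result 3

Take $\varepsilon^2=2(1+\chi)/\nu$. The objective in (2) converges uniformly on $x\ge\iota$ for every $\iota>0$. Replacing $x$ by $x+\iota$ raises it by at most $a\iota$. Therefore

$$\delta\to\inf_{x>0}\Big\{ax+\frac{\sigma^2q}a\int\frac{\varrho(dy)}{x+y}\Big\}.$$

Integration by parts shows that, as $x\downarrow0$, the integral is asymptotic to

- $A/x$ for $\beta=0$;
- $A\frac{\pi\beta}{\sin\pi\beta}x^{\beta-1}$ for $0<\beta<1$;
- $A\log(1/x)$ for $\beta=1$.

Minimizing gives the three expressions. In each case $\delta/\varepsilon^2\to\infty$, so the error in (3) is $o(\delta)$. If $\int y^{-1}\varrho(dy)<\infty$, the infimum is $O(q)$, and (3) gives the last claim. ∎

## Appendix F. Regularity of Gradient Flow: Proof of Lemma 2

**Slopes.** Differentiating (5) shows that $\partial_s\tau(t,s)>0$ for finite $t>0$. At $t=\infty$ this derivative is $1/f'$. Along the ascent flow, $dh_\ell/d\tau\ge|h_{\ell-1}|^2g_\ell$ entrywise. Thus $d|h_\ell|^2/d\tau\ge2f>0$ for $\tau>0$, and likewise for $g_\ell$.

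So $|h_\ell|^2$ and $\kappa_t$ are nondecreasing in each target, with positive derivatives at $b$. This gives the required linear gaps.

For a hidden weight, the dilation has nonnegative entries, and the update connects all of $\operatorname{supp}g_{\ell+1}$ to all of $\operatorname{supp}h_\ell$. Every other connected component is a half-line of norm $2$. If $\Lambda(b)>2$, it is an eigenvalue, since the update is compact. By the Perron–Frobenius argument it is simple, with a unit eigenvector $v$ that is positive on the updated component. Hence

$$d\Lambda/d\tau=2\langle v,g_{\ell+1}\rangle\langle v,h_\ell\rangle>0 .$$

Together with the monotonicity in Lemma 1, this gives the gap.

**Perturbations of hidden weights can be moved to the roots.** Let $z_o$ be the initial vector at root $o$. For a walk $x$ from the layer of $o$ to the layer of $o'$, put

$$\mu(o',x,o)=\langle z_{o'},U_xz_o\rangle=\mu(o,\bar x,o').$$

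By (6), each $\mathbb G_{pq}$ is a fixed finite linear combination of these numbers.

The generating function of the $\mathsf U_j$ gives $\mathrm dU_x=\sum U_{x_2}(\mathrm dw)\,U_{x_1}$. The sum runs over splittings of $x$ into a prefix $x_1$, one step, and a suffix $x_2$, and $\mathrm dw$ is the variation of the matrix used at that step. Its norm is at most $K(|x|+1)^2u(x)$. By (7), this justifies (14) for perturbations of the hidden weights.

Take $\mathrm dw_\ell=e_pe_q^\top$. Each term of $\mathrm d\mu(o',x,o)$ has the form $\langle e_{(o',\bar x_2)},\mathrm dw\,e_{(o,x_1)}\rangle$, so only finitely many walks contribute. Now leave the hidden weights fixed and instead perturb the roots by

$$\mathrm dz_{o'}=\tfrac12\sum_{o,x}\mathrm d\mu(o',x,o)\,e_{(o,x)} .$$

By the symmetry of $\mu$, this produces the same $\mathrm d\mu$, hence the same $\mathrm d\mathbb G$ and the same $\mathrm d\Lambda(b)$. Therefore $\sigma=0$ would force the derivative of $\Lambda(b)$ to vanish in every direction $e_pe_q^\top$. By density, it would vanish in every Hilbert–Schmidt direction of the initial weights.

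**The full derivative does not vanish.** Regard the observable as a function $\mathcal X$ of the weights at time $t$. It does not depend on $w_L$. Its gradient is nonzero: scaling $w_0$ changes the kernel and NTK observables, and a simple singular value has a nonzero rank-one gradient.

For finite $t$, the differential of the training flow is invertible. The derivative with respect to the initial weights is therefore nonzero.

For $t=\infty$, the final weights are obtained by running the ascent flow until $f=b$. The differential of this map is onto the tangent space of $\{f=b\}$. A vanishing derivative would make $\nabla\mathcal X$ a nonzero multiple of $\nabla f$. This is impossible, because $\nabla_{w_L}\mathcal X=0$ while $\nabla_{w_L}f=h_L^\top\ne0$. Hence $\sigma>0$. ∎
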